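# Wasserstein Rank versus Mixture Rank in Distributional Matrix Completion

Claude

*Autonomous unpublished manuscript*

A matrix of one-dimensional distributions has two natural ranks: the dimension $r$ spanned by its rows of quantile functions, and the dimension $s$ spanned by its rows of distribution functions. The first governs Wasserstein barycenters, and the second governs mixtures and kernel mean embeddings. We ask whether a latent factor model can have finite rank in both senses, and we prove that only block models do. The sole assumption is a finite moment of some positive order. It follows that (i) if a model has finite rank in one sense, then rows sampled from it with a non-atomic law almost surely have full rank in the other, and (ii) only finitely many mixtures of a finite set of distributions are Wasserstein barycenters of that set. For discrete entries, we also prove that the largest possible number of distinct rows is exactly $\binom{r+s}{r}$.

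## 1. Introduction

Distributional matrix completion, introduced by Feitelberg, Choi, Agarwal, and Dwivedi [1], is the problem of recovering a matrix of probability distributions from samples of some of its entries. Their estimator averages neighboring rows with the Wasserstein barycenter, which they contrast with the mixture, and their examples are linear in the quantile functions. They also observe that the setting lacks a ready notion of singular values. Wang and Wong [2] have since defined a rank through kernel mean embeddings, which are linear in the distributions themselves. There are thus two competing meanings of low rank.

To see the difference, take the test-score example of [1] and suppose that every school is a blend of three archetypes. This could mean that each percentile of a school's scores is a weighted average of that percentile in the archetypes. It could also mean that the school's students are drawn from three populations. If we record only mean scores, both descriptions give the same low-rank matrix. If we record whole distributions, we might still hope to convert one description into the other by allowing more archetypes. Can a model be low rank in both senses?

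In this paper, we show that this happens only when the model has finitely many distinct rows. So, if the blends vary continuously, no finite number of additional archetypes suffices for the conversion, in either direction. For discrete data such as scores, ratings, and counts, we determine the largest possible number of distinct rows.

### 1.1. Related work

**Linear structure in matrices of distributions.** Linear structure in quantile functions underlies the examples of [1], distributional synthetic controls [3], and geodesic principal components [4]. Linear structure in measures underlies [2] and kernel nearest neighbors [5]. The two kinds of average are compared as forecasts in [6], and [7] examines by simulation the misspecification of a quantile-based synthetic control for a mixture target. In model reduction, [8] exhibits transport problems that are approximated much better in the Wasserstein space than in linear spaces. We are not aware of an earlier general relation between the two ranks.

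**Linear independence of families of distributions.** The closest results concern identifiability of finite mixtures. Yakowitz and Spragins [9] show that identifiability is equivalent to linear independence, and they verify it for translation families. Teicher [10] treats the normal and gamma families. Relatedly, finite-dimensional translation-invariant function spaces consist of exponential polynomials [11]. These arguments use a group action or an explicit parametric form, and a general space of quantile functions has neither. Linear independence itself can fail in such a space, as it does for uniform distributions.

**Families that are flat in two geometries.** Our question has analogues for exponential families. Ferguson [12] classifies the location and scale families that are exponential families, and Ohara and Ishi [13] classify the families on a finite set that are both exponential and mixture families. Both classifications contain continuous families, whereas ours does not.

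### 1.2. Organization and notation

In Sec. 2, we define the two ranks. In Sec. 3, we state our results, and in Sec. 4, we discuss what remains open. All proofs are in the appendix.

**Notation.** For a probability measure $\mu$ on $\mathbb R$, we write $F_\mu$ for its right-continuous distribution function (CDF) and $Q_\mu=F_\mu^{-1}$ for its left-continuous quantile function. Thus,

$$Q_\mu(t)\le x\iff t\le F_\mu(x)\qquad\text{for }x\in\mathbb R,\ t\in(0,1).\tag{1}$$

One-sided limits are denoted $F(x-)$ and $Q(t+)$. We write $\dim$ for the dimension of an affine hull. A *Nash* function is a function that is both real analytic and semialgebraic.

## 2. Setup and data-generating process

### 2.1. Barycenters and mixtures

On the space $W_2(\mathbb R)$ of distributions with finite second moment, the Wasserstein distance is $W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^2(0,1)}$. Given distributions $\nu_1,\dots,\nu_k$ and weights $\lambda$ in the probability simplex $\Delta$, the barycenter $\mathrm{Bar}_\lambda$ has quantile function $\sum_i\lambda_iQ_{\nu_i}$. The mixture $\mathrm{Mix}_\lambda$ has CDF $\sum_i\lambda_iF_{\nu_i}$.

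### 2.2. Two notions of rank

A *row* is a collection $R=(\mu_j)_j$ of distributions on $\mathbb R$, indexed by a fixed and possibly infinite set of columns. A *model* is a set $\mathcal R$ of rows. For instance, the latent factor model of [1] sets $\mu_{ij}=f(x_{row}^{(i)},x_{col}^{(j)})$, and its model is $\mathcal R=\{f(\xi,\cdot):\xi\in\mathcal H_{row}\}$. A finite $\mathcal R$ is a *block model*: every row is one of finitely many types.

**Definition 1 (Wasserstein rank and mixture rank).** *The Wasserstein rank $r$ and the mixture rank $s$ of $\mathcal R$ are*

$$r\triangleq\dim\{(Q_{\mu_j})_j:(\mu_j)_j\in\mathcal R\},\qquad s\triangleq\dim\{(F_{\mu_j})_j:(\mu_j)_j\in\mathcal R\}.$$

Since these are affine dimensions, full rank for $N$ rows means rank $N-1$. The mean embedding of a characteristic kernel is affine and injective. So, for such a kernel, the rank of the row unfolding in [2] is $s$ or $s+1$.

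**Example 1 (Blends of archetypes).** Fix $k$ archetype rows and give each row a weight vector $\lambda\in\Delta$. Taking barycenters in each column gives $r\le k-1$, and taking mixtures gives $s\le k-1$. The two location-scale models of [1, Cor. 1] have $r\le d$ and $r\le1$, where $d$ is the latent dimension.

Our only standing assumption holds on all of $W_2(\mathbb R)$. It permits atoms, gaps in the support, singular parts, and Cauchy tails.

**Assumption 1 (Some finite moment).** *For every entry $\mu$ of every row, there is an $\varepsilon>0$ with $\int|x|^\varepsilon\,d\mu(x)<\infty$.*

## 3. Main results

### 3.1. Only block models have two finite ranks

Our first main result is proven in App. A.

**Theorem 1 (Finiteness).** *Let Assum. 1 hold. Then the Wasserstein rank and the mixture rank of $\mathcal R$ are both finite if and only if $\mathcal R$ is finite.*

In particular, take the Lipschitz model of [1] with a connected latent row space. If both ranks are finite, then $f$ does not depend on its row argument.

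**Remark 1 (The obstruction is global).** Continuous families with two finite ranks do exist locally. For $\theta\in[1,2]$, the distribution $\mathrm{Unif}(0,\theta)$ has $Q(t)=\theta t$, and $F(x)=x/\theta$ on $[0,1]$. They also exist for infinite measures. The increasing functions $x-\theta+\sin(x-\theta)$ span three affine dimensions, and their inverses span one.

Thm. 1 concerns a whole model, but it determines the rank of finite matrices drawn from that model. All corollaries are proven in App. C.

**Corollary 1 (Low rank in one geometry forces full rank in the other).** *Let $\mathcal R$ be a model with $M\ge1$ columns that satisfies Assum. 1. Let $R_1,\dots,R_N$ be independent random rows in $\mathcal R$ with $\mathbb P(R_i=R)=0$ for all $i$ and all $R\in\mathcal R$.*

*(a) If $\mathcal R$ has finite Wasserstein rank, then $\{R_1,\dots,R_N\}$ has mixture rank $N-1$ almost surely.*

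*(b) If $\mathcal R$ has finite mixture rank, then $\{R_1,\dots,R_N\}$ has Wasserstein rank $N-1$ almost surely.*

The condition on the rows holds in Ex. 1 whenever the weights have a density on $\Delta$ and the archetypes are not all equal. So, in such a mixture model, almost surely no row is an exact quantile-based synthetic control of the other rows. This remains true for every number of donors, even with negative weights.

**Corollary 2 (Few mixtures are barycenters).** *Let $\nu_1,\dots,\nu_k\in W_2(\mathbb R)$. Then*

$$\mathcal E\triangleq\{\mathrm{Bar}_\lambda:\lambda\in\Delta\}\cap\{\mathrm{Mix}_\pi:\pi\in\Delta\}$$

*is finite. If the $\nu_i$ have compact support, then there are $C,\kappa>0$, depending on the $\nu_i$, with the following property. Any distribution within $W_2$ distance $\delta\le1$ of both a barycenter and a mixture is within $W_2$ distance $C\delta^\kappa$ of $\mathcal E$.*

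**Remark 2 (One dimension is needed).** In the plane, let $\nu_1,\nu_2,\nu_3,\nu_4$ be uniform on $\{\pm e_1\}$, $\{\pm e_2\}$, $\{\pm(e_1+e_2)/2\}$, and $\{\pm(e_1-e_2)/2\}$. Every coupling of $\nu_1$ and $\nu_2$ is optimal. Hence every mixture of $\nu_3$ and $\nu_4$ is an equal-weight barycenter of $\nu_1$ and $\nu_2$.

To prove Thm. 1, we first show that an infinite family with two finite ranks gives rise to an algebraic arc of distributions with two finite ranks. On an interval where the CDFs vary along this arc, they must be algebraic functions. Inverting them then produces infinitely many isomorphisms between two compact Riemann surfaces that agree at three points, which is impossible.

### 3.2. The number of distinct rows

We call a distribution *discrete* if its support has finitely many points in every half-line $(-\infty,x]$. This includes all empirical distributions and all distributions of counts. We call a distribution a *histogram* if it has a step-function density with finitely many steps. Different entries need not share their support points or bins. The next result is proven in App. B.

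**Theorem 2 (Number of distinct rows).** *Let $\mathcal R$ have finite Wasserstein rank $r$ and finite mixture rank $s$.*

*(a) If all entries are discrete, then*

$$|\mathcal R|\le\binom{r+s}{r}.\tag{2}$$

*For all $r,s\ge1$, equality is attained by a model with one column.*

*(b) If $\min(r,s)=1$ and all entries have finite moments of every order, then (2) holds.*

*(c) If all entries are histograms, then $|\mathcal R|\le\sum_{k\ge0}2^k\binom rk\binom sk$.*

**Remark 3 (The extremal model).** Equality in (2) holds for the set of all empirical distributions of $r$ samples from $\{0,\dots,s\}$. Each is described linearly by its $r$ order statistics and also by its $s$ free frequencies.

**Remark 4 (Deterministic rank bounds).** Since $\binom{r+s}r\le(s+1)^r$, any $N\ge2$ distinct discrete rows satisfy $s\ge N^{1/r}-1$, and likewise $r\ge N^{1/s}-1$. Part (b) says that, under its moment condition, distinct points of a Wasserstein geodesic are linearly independent as measures.

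### 3.3. Consequences for location-scale families

A location-scale family has Wasserstein rank at most two. For these families, the bound (2) holds for continuous distributions as well, and the uniform family studied in [1] attains it.

**Corollary 3 (Location-scale families).** *Let $X$ be a bounded, non-constant random variable. If $N$ distinct laws of the form $\mathrm{Law}(\sigma X+\alpha)$, with $\sigma>0$ and $\alpha\in\mathbb R$, have mixture rank $s$, then $N\le\binom{s+2}{2}$. Equality holds for the laws $\mathrm{Unif}(i,j)$ with integers $0\le i<j\le s+1$.*

## 4. Discussion

We showed that exact low rank in the Wasserstein geometry and exact low rank in the mixture geometry are compatible only for block models. Choosing between quantile functions and mean embeddings is therefore part of the modeling assumption, and it cannot be undone by raising the rank.

Two questions remain. First, for general entries, Thm. 1 proves finiteness but gives no bound in terms of $r$ and $s$. We do not know whether (2), or any uniform bound, holds for all compactly supported entries. Second, apart from Cor. 2, our results concern exact rank. A smooth family can be well approximated by low-rank models of both kinds, and we have not determined the best possible tradeoff between the two approximation errors.

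## Appendix A. Proof of Thm. 1: Finiteness

A finite model has finite ranks. Conversely, suppose both ranks are finite. The rows of quantile functions lie in a finite-dimensional space, so a row is determined by its entries in some fixed finite set of columns. Restricting to one column does not increase either rank. Thus, it suffices to treat one column, that is, a nonempty family $\mathcal F$ of distributions with finite ranks $r$ and $s$.

Choose affine bases $v_0,\dots,v_r$ and $u_0,\dots,u_s$ among the quantile functions and the CDFs of members of $\mathcal F$, with $v_0$ and $u_0$ belonging to the same member. For $a\in\mathbb R^r$ and $b\in\mathbb R^s$, define

$$Q^a\triangleq v_0+\sum_{i=1}^ra_i(v_i-v_0),\qquad F^b\triangleq u_0+\sum_{j=1}^sb_j(u_j-u_0).$$

These functions need not be monotone. Let $Z$ be the set of pairs $(a,b)$ for which $Q^a$ and $F^b$ are the quantile function and the CDF of one probability measure. Distinct points of $Z$ give distinct measures, and every member of $\mathcal F$ arises in this way. We use two propositions, proven in Secs. A.1 and A.2.

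**Proposition 1 (Algebraicity).** *The set $Z$ is the common zero set of a family of polynomials on $\mathbb R^{r+s}$.*

**Proposition 2 (No algebraic arcs).** *Let $I$ be an open interval, and let $(\mu_\theta)_{\theta\in I}$ be probability measures on $\mathbb R$. Suppose that $Q_{\mu_\theta}$ and $F_{\mu_\theta}$ are finite linear combinations of fixed functions, with coefficients that are Nash functions of $\theta$. Then $\mu_\theta$ does not depend on $\theta$.*

By Prop. 1 and the Hilbert basis theorem, $Z$ is a real algebraic set. Every semialgebraic set is a finite disjoint union of Nash submanifolds, each Nash diffeomorphic to an open cube $(0,1)^k$ [14, Prop. 2.9.10]. A piece of $Z$ with $k\ge1$ would contain a non-constant Nash arc, contradicting Prop. 2. So $Z$ is finite, and hence so is $\mathcal F$. □

### A.1. Proof of Prop. 1: Algebraicity

We integrate polynomials over the region between two graphs, once in each order. The resulting integrals are probability weighted moments in the sense of [15].

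Choose $\varepsilon>0$ so that Assum. 1 holds for the finitely many basis distributions. Fix an integer $m\ge1/\varepsilon$, and let $w(t)\triangleq(t(1-t))^m$ for $t\in\mathbb R$. By Markov's inequality,

$$\sup_{0<t<1}|w(t)v_i(t)|<\infty\quad\text{and}\quad|u_j(x)-\mathbf 1\{x\ge0\}|\le C(1+|x|)^{-\varepsilon}.\tag{3}$$

The same bounds hold for $Q^a$ and $F^b$, with constants depending on $a$ and $b$. Define two functions on $\mathbb R^2$:

$$H_a(x,t)\triangleq\begin{cases}\mathbf 1\{v_0(t)\le x\}-\mathbf 1\{Q^a(t)\le x\}&\text{if }0<t<1,\\0&\text{otherwise,}\end{cases}$$

$$\tilde H_b(x,t)\triangleq\mathbf 1\{t\le u_0(x)\}-\mathbf 1\{t\le F^b(x)\}.$$

We claim (proven at the end of this section) that

$$(a,b)\in Z\iff H_a=\tilde H_b\ \text{ almost everywhere.}\tag{4}$$

Where $H_a\ne0$, the point $x$ lies between $v_0(t)$ and $Q^a(t)$. Where $\tilde H_b\neq0$, the point $t$ lies between $u_0(x)$ and $F^b(x)$. By (3), the latter interval has length at most $C(1+|x|)^{-\varepsilon}$, and $|w(t)|\le C(1+|x|)^{-1}$ on it. It follows that $wH_a$ and $w\tilde H_b$ are integrable, and that $t$ and $xw(t)$ are bounded where either function is nonzero.

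Consider the map $(x,t)\mapsto(xw(t),t)$, which is a homeomorphism of $\{(x,t):t\ne0,1\}$ onto itself. It sends the finite signed measure $w(H_a-\tilde H_b)\,dx\,dt$ to a signed measure with compact support. By the Stone–Weierstrass theorem, this image vanishes exactly when all its moments vanish. So, by (4), $(a,b)\in Z$ if and only if

$$\iint x^kw(t)^{k+1}t^l\,H_a\,dx\,dt=\iint x^kw(t)^{k+1}t^l\,\tilde H_b\,dx\,dt\quad\text{for all integers }k,l\ge0.\tag{5}$$

Integrating first in $x$, the left side of (5) equals

$$\frac1{k+1}\int_0^1\left[(wQ^a)^{k+1}-(wv_0)^{k+1}\right]t^l\,dt,$$

which is a polynomial in $a$ by (3). Integrating first in $t$, the right side equals

$$\int_{\mathbb R}x^k\left[\Psi(u_0(x))-\Psi(F^b(x))\right]dx,$$

where $\Psi$ is a polynomial with $\Psi'(t)=w(t)^{k+1}t^l$. The integrand is a polynomial in $b$ of bounded degree, and it is integrable for each $b$. Its coefficients are fixed linear combinations of its values at finitely many $b$, so they are integrable too. Thus, the right side is a polynomial in $b$, and (5) is a system of polynomial equations.

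**Proof of claim (4).** If $(a,b)\in Z$, then $H_a=\tilde H_b$ a.e. by (1). Conversely, suppose $H_a=\tilde H_b$ a.e. Looking at $t<0$ and $t>1$ gives $0\le F^b\le1$ a.e. Applying (1) to $v_0$ and $u_0$ gives

$$\mathbf 1\{Q^a(t)\le x\}=\mathbf 1\{t\le F^b(x)\}\quad\text{for a.e. }(x,t)\in\mathbb R\times(0,1).\tag{6}$$

Let $\mu$ be the image under $Q^a$ of Lebesgue measure on $(0,1)$. Integrating (6) in $t$ gives $F_\mu=F^b$ a.e., and hence everywhere by right-continuity. Then (1) and (6) give $Q_\mu=Q^a$ a.e., and hence everywhere by left-continuity. □

### A.2. Proof of Prop. 2: No algebraic arcs

Write $F_\theta$ and $Q_\theta$ for the CDF and the quantile function of $\mu_\theta$. In this section, we take $u_1,\dots,u_p$ to be a linear basis of the span of the $F_\theta$, chosen among the $F_\theta$. We choose $v_1,\dots,v_q$ among the $Q_\theta$ in the same way. Then

$$F_\theta=\sum_{j=1}^pb_j(\theta)u_j,\qquad Q_\theta=\sum_{i=1}^qa_i(\theta)v_i.$$

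The new coefficients are linear functions of the old ones, so they are Nash. In particular, $F_\theta(x)$, $F_\theta(x-)$, and $Q_\theta(t)$ are Nash functions of $\theta$ for each fixed $x$ and $t$. The vectors $b(\theta)$ span $\mathbb R^p$, so analyticity gives

$$\{\theta:b(\theta)\in V\}\text{ is countable for every proper subspace }V\subset\mathbb R^p.\tag{7}$$

The same holds for $a(\theta)$.

Suppose that $\mu_\theta$ is not constant. Then the set

$$U\triangleq\{x\in\mathbb R:\theta\mapsto F_\theta(x)\text{ is not constant}\}$$

is nonempty. The next lemma is proven in Sec. A.2.1.

**Lemma 1 (Atoms do not move).** *The set $U$ is open, and no $\mu_\theta$ has an atom in $U$. If $J=(\alpha,\beta)$ is a component of $U$, possibly unbounded, then $t_-\triangleq F_\theta(\alpha+)$ and $t_+\triangleq F_\theta(\beta-)$ do not depend on $\theta$, and $t_-<t_+$.*

Fix such a component $J$, and let $J'\triangleq(t_-,t_+)$. Let $\mathcal A(J)$ be the set of functions $h:J\to\mathbb C$ such that, for every $x_0\in J$, there is an odd integer $e\ge1$ for which $z\mapsto h(x_0+z^e)$ is analytic for real $z$ near $0$. Define $\mathcal A(J')$ in the same way.

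The set $\mathcal A(J)$ is a ring of continuous functions. Near any point, an element either vanishes identically or has no zeros except possibly that point. Since $J$ is connected, a nonzero element has only isolated zeros. So $\mathcal A(J)$ is an integral domain. The next lemma is proven in Sec. A.2.2.

**Lemma 2 (The CDFs are algebraic).** *Each $u_j|_J$ belongs to $\mathcal A(J)$ and is algebraic over $\mathbb C(x)$. Each $v_i|_{J'}$ belongs to $\mathcal A(J')$ and is algebraic over $\mathbb C(t)$. For every $\theta$, the map $F_\theta:J\to J'$ is an increasing homeomorphism with inverse $Q_\theta$.*

From now on, we restrict all functions to $J$ or $J'$. Inside the fraction fields of $\mathcal A(J)$ and $\mathcal A(J')$, define

$$\mathbb K\triangleq\mathbb C(x)[u_1,\dots,u_p],\qquad\mathbb L\triangleq\mathbb C(t)[v_1,\dots,v_q].$$

By Lem. 2, these are finite field extensions of $\mathbb C(x)$ and $\mathbb C(t)$. Their elements are functions that are defined and continuous outside finite sets.

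**Step 1: Almost every $\theta$ gives an isomorphism.** A finite extension in characteristic zero has finitely many intermediate fields. For each field $\mathbb K'$ with $\mathbb C(x)\subseteq\mathbb K'\subsetneq\mathbb K$, the set $\{c\in\mathbb R^p:\sum_jc_ju_j\in\mathbb K'\}$ is a proper subspace. The same reasoning applies to $\mathbb L$. By (7), there is therefore a set $I_0\subseteq I$ with countable complement such that

$$\mathbb K=\mathbb C(x)[F_\theta]\quad\text{and}\quad\mathbb L=\mathbb C(t)[Q_\theta]\qquad\text{for all }\theta\in I_0.$$

For a polynomial $P$, we have $P(x,F_\theta(x))\equiv0$ on $J$ if and only if $P(Q_\theta(t),t)\equiv0$ on $J'$. So, for $\theta\in I_0$, the substitution $h\mapsto h\circ Q_\theta$ is a $\mathbb C$-isomorphism from $\mathbb K$ to $\mathbb L$. It sends $x$ to $Q_\theta$ and $F_\theta$ to $t$.

We now use the standard correspondence between function fields and curves [16, Sec. I.6; 17, Ch. IV]. A finite extension of $\mathbb C(x)$ is the field of meromorphic functions on a compact connected Riemann surface. Its $\mathbb C$-valued places that fix $\mathbb C$ are exactly the evaluations at points of the surface. Every $\mathbb C$-isomorphism of two such fields is induced by a biholomorphism.

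Let $\mathcal X$ and $\mathcal T$ be the surfaces of $\mathbb K$ and $\mathbb L$. For each $\theta\in I_0$, the substitution above is induced by a biholomorphism $g_\theta:\mathcal T\to\mathcal X$, and

$$F_\theta\circ g_\theta=t\quad\text{as meromorphic functions on }\mathcal T.\tag{8}$$

**Step 2: Three points have finitely many images.** Near each end of $J$, an element $h\in\mathbb K$ is a continuous solution of a polynomial equation. It is therefore given there by a Puiseux series, and it has a limit in $\mathbb C\cup\{\infty\}$. Taking limits at $\alpha$ and at $\beta$ defines two places of $\mathbb K$, and so two points $X_-,X_+\in\mathcal X$. In the same way, the ends of $J'$ define points $T_-,T_+\in\mathcal T$.

For every $\theta$, we have $Q_\theta(t)\to\alpha$ as $t\downarrow t_-$ and $Q_\theta(t)\to\beta$ as $t\uparrow t_+$. Thus $h(g_\theta(T_\pm))=h(X_\pm)$ for all $h\in\mathbb K$ and $\theta\in I_0$, which gives

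$$g_\theta(T_-)=X_-,\qquad g_\theta(T_+)=X_+.$$

Next, fix a pole $T_\infty\in\mathcal T$ of the non-constant function $t$. The points $T_-,T_+,T_\infty$ are distinct, because $t$ takes the values $t_-,t_+,\infty$ at them. By (8), $g_\theta(T_\infty)$ is a pole of $F_\theta=\sum_jb_j(\theta)u_j$. So it lies in the finite set of poles of $u_1,\dots,u_p$, which does not depend on $\theta$.

**Step 3: Conclusion.** A compact Riemann surface has finitely many automorphisms that fix three given distinct points [17, Ch. V]. In genus zero, only the identity does so. In genus one, the stabilizer of a point is finite, and in higher genus, the whole automorphism group is finite.

By Step 2, the set $\{g_\theta:\theta\in I_0\}$ is therefore finite. By (8), so is $\{F_\theta|_J:\theta\in I_0\}$. For $x_0\in J$, the continuous function $\theta\mapsto F_\theta(x_0)$ then takes only countably many values on $I$, so it is constant. This contradicts $x_0\in U$. □

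#### A.2.1. Proof of Lem. 1: Atoms do not move

Suppose $\mu_{\theta_0}$ has an atom at $x$, and take any $t$ with $F_{\theta_0}(x-)<t<F_{\theta_0}(x)$. These strict inequalities persist for $\theta$ near $\theta_0$. So $Q_\theta(t)=x$ near $\theta_0$, and by analyticity for all $\theta\in I$. Hence $F_\theta(x-)\le t\le F_\theta(x)$ for all $\theta$, and

$$[F_{\theta_0}(x-),F_{\theta_0}(x)]\subseteq[F_\theta(x-),F_\theta(x)].$$

Thus every $\mu_\theta$ has an atom at $x$. Exchanging $\theta$ and $\theta_0$ shows that the two intervals are equal, so $x\notin U$. This also shows that $\mu_\theta(\{x\})$ is independent of $\theta$ for every $x\in\mathbb R$.

If $x\in U$, then two of the CDFs differ at $x$, and both are continuous there. So they differ near $x$, and $U$ is open.

A finite endpoint of $J$ is not in $U$. Therefore $F_\theta(\alpha+)=F_\theta(\alpha)$ and $F_\theta(\beta-)=F_\theta(\beta)-\mu_\theta(\{\beta\})$ do not depend on $\theta$. At an infinite endpoint, the limit is $0$ or $1$. Finally, $t_-=t_+$ would make every $F_\theta$ equal to $t_-$ on $J$, contradicting $J\subseteq U$. □

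#### A.2.2. Proof of Lem. 2: The CDFs are algebraic

Fix $x_0\in J$. The analytic function $\tau(\theta)\triangleq F_\theta(x_0)$ is not constant, so $\tau'$ has countably many zeros. By (7), we can choose $\theta_1,\dots,\theta_p$ such that $\tau'(\theta_k)\ne0$ for each $k$ and the vectors $b(\theta_1),\dots,b(\theta_p)$ are linearly independent. Let $t_k\triangleq\tau(\theta_k)$. Since $\theta_k$ is not a local extremum of $\tau$, we have $t_k\in(0,1)$.

On one side of $\theta_k$, we have $F_\theta(x_0)<t_k$, and so $Q_\theta(t_k)>x_0$. On the other side, Lem. 1 gives $F_\theta(x_0-)=F_\theta(x_0)>t_k$, and so $Q_\theta(t_k)<x_0$. Hence the Nash function $\theta\mapsto Q_\theta(t_k)-x_0$ has a zero of some odd order $e_k$ at $\theta_k$. Near $\theta_k$, we can write it as $\psi_k(\theta)^{e_k}$, where $\psi_k$ is Nash and has a simple zero at $\theta_k$.

Let $e\triangleq\prod_ke_k$ and $\Theta_k(z)\triangleq\psi_k^{-1}(z^{e/e_k})$. Then $\Theta_k$ is Nash near $0$, with $\Theta_k(0)=\theta_k$ and

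$$Q_{\Theta_k(z)}(t_k)=x_0+z^e.$$

For small $z$, the point $x_0+z^e$ lies in $J$, where there are no atoms. So $F_{\Theta_k(z)}(x_0+z^e)=t_k$, that is,

$$\sum_{j=1}^pb_j(\Theta_k(z))\,u_j(x_0+z^e)=t_k,\qquad k=1,\dots,p.$$

The matrix of this linear system is Nash in $z$ and invertible at $z=0$. By Cramer's rule, each function $z\mapsto u_j(x_0+z^e)$ is Nash near $0$. Since $x_0$ was arbitrary, $u_j\in\mathcal A(J)$.

Moreover, $u_j$ is semialgebraic near $x_0$. So $P(x,u_j(x))=0$ near $x_0$ for some nonzero polynomial $P$ [14, Lem. 2.5.2]. The left side belongs to $\mathcal A(J)$, so it vanishes on all of $J$. Thus each $u_j$, and hence each $F_\theta$, lies in $\mathcal A(J)$ and is algebraic over $\mathbb C(x)$.

Since $t_-<t_+$, the function $F_\theta$ is not constant on $J$, so its level sets consist of isolated points. Being continuous and nondecreasing, it is an increasing homeomorphism onto $J'$. By (1), its inverse is $Q_\theta$.

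Finally, fix $\theta$ and $t_0\in J'$, and let $x_0=Q_\theta(t_0)$. For some odd $e$, the function $F_\theta(x_0+z^e)-t_0$ is analytic and strictly increasing near $z=0$. It therefore equals $\psi(z)^{e'}$, with $e'$ odd and $\psi$ analytic with a simple zero. Then

$$Q_\theta(t_0+y^{e'})=x_0+\psi^{-1}(y)^e$$

is analytic near $y=0$, so $Q_\theta\in\mathcal A(J')$. A nonzero relation $P(x,F_\theta(x))\equiv0$ gives $P(Q_\theta(t),t)\equiv0$, so $Q_\theta$ is algebraic over $\mathbb C(t)$. Each $v_i$ is one of the $Q_\theta$, which completes the proof. □

## Appendix B. Proof of Thm. 2: Number of distinct rows

The bounds are nondecreasing in $r$ and $s$. So it suffices to prove them for finite models with ranks at most $r$ and $s$. If either rank is zero, there is only one row. For a model with at least two rows, we fix a column in which the rows are not all equal. We write $F_R$ and $Q_R$ for the CDF and the quantile function of row $R$ in that column.

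In parts (a) and (c), we use induction on $r+s$ and the following observation. If a linear functional is constant on a subset of a set, but not on the whole set, then the subset has smaller affine dimension.

**Proof of (a).** There is a smallest point $x_0$ at which the values $F_R(x_0)$ are not all equal, because the entries are discrete and finite in number. Let $t_1\triangleq\min_RF_R(x_0)$, and split the model into the nonempty sets

$$\mathcal R_1\triangleq\{R:F_R(x_0)=t_1\},\qquad\mathcal R_2\triangleq\{R:F_R(x_0)>t_1\}.$$

Evaluation at $x_0$ shows that $\mathcal R_1$ has mixture rank at most $s-1$.

Choose $t$ with $t_1<t<\min_{R\in\mathcal R_2}F_R(x_0)$. All rows have the same value $F_R(x_0-)$, which is at most $t_1$. So $Q_R(t)=x_0$ on $\mathcal R_2$, while $Q_R(t)>x_0$ on $\mathcal R_1$. Hence $\mathcal R_2$ has Wasserstein rank at most $r-1$. By induction,

$$|\mathcal R|\le\binom{r+s-1}{r}+\binom{r+s-1}{r-1}=\binom{r+s}{r}.$$

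The model in Rem. 3 has $\binom{r+s}r$ members, and its ranks are at most $r$ and $s$. For $r,s\ge1$, the bound just proven shows that neither rank can be smaller.

**Proof of (b).** Let $N=|\mathcal R|$, and first let $r=1$. The entries in the chosen column have quantile functions $Q_\theta=Q_0+\theta G$ for $N$ distinct values $\theta_i\in[0,1]$, including $0$ and $1$. The function $G$ is left-continuous and not identically zero. Reversing the parametrization if needed, we may assume that $T\triangleq\{t:G(t)>0\}$ has positive measure.

Let $E\triangleq\{x:F_1(x)<F_0(x)\}$, and take $x$ strictly between $Q_0(t)$ and $Q_1(t)$. If $G(t)>0$, then (1) gives $F_1(x)<t\le F_0(x)$, so $x\in E$. If $G(t)<0$, then $F_0(x)<t\le F_1(x)$, so $x\notin E$. Therefore, for $k\ge1$, the function $\phi_k(x)\triangleq\int_0^xky^{k-1}\mathbf 1_E(y)\,dy$ satisfies

$$\int\phi_k\,d\mu_\theta-\int\phi_k\,d\mu_0=\int_T\left[(Q_0+\theta G)^k-Q_0^k\right]dt.$$

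The right side is a polynomial in $\theta$ of degree exactly $k$, because $\int_TG^k\,dt>0$.

Suppose $\sum_ic_i=0$ and $\sum_ic_i\mu_{\theta_i}=0$. Then $\sum_ic_iP(\theta_i)=0$ for every polynomial $P$, so $c=0$. The $N$ measures are thus affinely independent, and $N\le s+1$.

For $s=1$, we exchange the two axes. Write $F_\theta=F_0+\theta G$, where $E\triangleq\{x:G(x)>0\}$ has positive measure, and let $T\triangleq\{t:Q_1(t)<Q_0(t)\}$. By (1), the open interval between $F_0(x)$ and $F_1(x)$ lies in $T$ if $x\in E$ and misses $T$ otherwise. Fubini's theorem then gives

$$\int_Tkt^{k-1}\left(Q_0(t)-Q_\theta(t)\right)dt=\int_E\left[(F_0+\theta G)^k-F_0^k\right]dx.$$

Since $G$ is bounded and integrable, this is again a polynomial in $\theta$ of degree exactly $k$. So the $N$ quantile functions are affinely independent, and $N\le r+1$.

**Proof of (c).** The claimed bound is the Delannoy number $D(r,s)$. It satisfies $D(r,0)=D(0,s)=1$ and

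$$D(r,s)=D(r,s-1)+D(r-1,s)+D(r-1,s-1).$$

Let $x_0$ be the largest point such that all $F_R$ agree on $(-\infty,x_0]$, and let $t_0<1$ be their common value there. The right slopes $\ell_R\triangleq F_R'(x_0+)$ are not all equal.

First, suppose some $\ell_R$ is zero. The rows with $\ell_R=0$ have mixture rank at most $s-1$. The other rows are exactly those with $Q_R(t_0+)=x_0$, so they have Wasserstein rank at most $r-1$. The bound follows by induction.

Next, suppose all $\ell_R$ are positive. Let $x_R>x_0$ be the first point where the slope of $F_R$ changes, and let $t_R\triangleq F_R(x_R)$. Then $(x_0,x_R)$ and $(t_0,t_R)$ are the longest intervals starting at $x_0$ and $t_0$ on which $F_R$ and $Q_R$, respectively, are affine. Let $x_*\triangleq\min_Rx_R$ and $t_*\triangleq\min_Rt_R$. Every row belongs to one of three sets:

1. The rows with $x_R>x_*$. Their CDFs are affine on a common interval $(x_0,x_*+\delta)$ with $\delta>0$. This linear condition fails for some row, so their mixture rank is at most $s-1$.
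2. The rows with $t_R>t_*$. By the same argument, their Wasserstein rank is at most $r-1$.
3. The rows with $(x_R,t_R)=(x_*,t_*)$. They share the values $F_R'(x_0+)=\ell_R$ and $Q_R'(t_0+)=1/\ell_R$, so their ranks are at most $r-1$ and $s-1$.

Induction and the recursion for $D$ complete the proof. □

## Appendix C. Corollaries

**Proof of Cor. 1.** For (a), condition on $R_1,\dots,R_{i-1}$. Consider the rows of $\mathcal R$ whose CDFs lie in the affine hull of the CDFs of these $i-1$ rows. This set has finite Wasserstein rank and finite mixture rank, so it is finite by Thm. 1. By independence and the condition $\mathbb P(R_i=R)=0$, the row $R_i$ avoids it almost surely. Thus each new row raises the mixture rank by one. Part (b) follows by exchanging CDFs and quantile functions. □

**Proof of Cor. 2.** Both ranks of $\mathcal E$ are at most $k-1$, so $\mathcal E$ is finite by Thm. 1.

Now suppose the supports are compact. Let $P_n(\lambda,\pi)$ be the difference between the $n$-th moments of $\mathrm{Bar}_\lambda$ and $\mathrm{Mix}_\pi$, which is a polynomial in $(\lambda,\pi)$. The common zero set of the $P_n$ in $\Delta\times\Delta$ is

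$$Z_0\triangleq\{(\lambda,\pi):\mathrm{Bar}_\lambda=\mathrm{Mix}_\pi\}.$$

This set is nonempty, since each $\nu_i$ lies in $\mathcal E$. By the Hilbert basis theorem, $Z_0$ is the zero set in $\Delta\times\Delta$ of $h\triangleq\sum_{n\le n_0}|P_n|$ for some $n_0$.

Łojasiewicz's inequality [14, Cor. 2.6.7] states the following. If $g$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $h$ does, then $|g|\le C|h|^\kappa$ for some $C>0$ and $\kappa\in(0,1]$. We apply it with $g=\mathrm{dist}(\cdot,Z_0)$.

Let $\mu$ be within $\delta$ of both $\mathrm{Bar}_\lambda$ and $\mathrm{Mix}_\pi$. Then $W_2(\mathrm{Bar}_\lambda,\mathrm{Mix}_\pi)\le2\delta$. Monomials are Lipschitz on a compact interval, so $h(\lambda,\pi)\le C\delta$. Hence $(\lambda,\pi)$ is within $C\delta^\kappa$ of some $(\lambda',\pi')\in Z_0$. Since $\lambda\mapsto\mathrm{Bar}_\lambda$ is Lipschitz in $W_2$, we get $W_2(\mu,\mathrm{Bar}_{\lambda'})\le\delta+C\delta^\kappa\le(1+C)\delta^\kappa$, and $\mathrm{Bar}_{\lambda'}\in\mathcal E$. □

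**Proof of Cor. 3.** We use induction on $s$. If $s=0$, then $N=1$. Otherwise, let $x_0$ be the smallest left endpoint of the $N$ supports.

The laws with left endpoint $x_0$ have quantile functions $x_0+\sigma(Q_X-Q_X(0+))$, which lie on a line. By Thm. 2(b), there are at most $s+1$ of them. For small $\delta>0$, the remaining laws satisfy $F(x_0+\delta)=0$, while those with left endpoint $x_0$ do not. So the remaining laws have mixture rank at most $s-1$, and

$$N\le(s+1)+\binom{s+1}2=\binom{s+2}2.$$

Finally, the $\binom{s+2}2$ laws $\mathrm{Unif}(i,j)$ are mixtures of the $s+1$ affinely independent laws $\mathrm{Unif}(i,i+1)$, and they include these laws. Their mixture rank is therefore exactly $s$. □
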